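# Limits of short-term memory under optimal readout in infinitely large random recurrent networks: an arcsine law at the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many past inputs the best decoder can reconstruct from $K$ neurons of a discrete-time random recurrent network. The network has error-function neurons, Gaussian couplings, and a common i.i.d. Gaussian input of any fixed strength. The network size tends to infinity first, then the readout noise is removed, and then the running time and $K$ tend to infinity. We prove that the memory capacity per readout neuron tends to $1$ in the ordered regime, to $0$ in the chaotic regime, and to $1-\Gamma(5/6)/(\sqrt\pi\,\Gamma(4/3))\approx0.287$ at the edge of chaos, whatever the input strength. At the edge, the memory function at delay $\xi K$, $0<\xi<1$, tends to $\frac2\pi\arcsin\big((1-\xi)^{3/2}\big)$. We also obtain the whole crossover, in which the Lyapunov exponent is of order $K^{-1/2}$.

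## I. INTRODUCTION

A driven dynamical system can serve as a computer when its present state retains the recent history of its input [1,2]. The usual measure of this ability is the memory capacity, which adds up, over all delays, the fraction of the input variance that a linear readout recovers. For independent inputs it cannot exceed the number $K$ of readout neurons [3,4]. It has long been argued that random networks compute best near the edge of chaos [5].

The memory of linear networks is well understood [6,7], and nonlinear decoders are known to extend it when the input is sparse [8,9]. For nonlinear random networks, mean-field theories describe readouts from a few neurons [10,11], and chaos has been argued to make the memory lifetime logarithmic in the network size [12]. Haruna and Nakajima [13] approximated the law of one neuron, given one past input, by a Gaussian distribution. They found that memory capacity, mutual information, and Fisher information then behave alike, and that their network contributions peak before the edge of chaos. Their memory function for $K$ neurons is $K$ times a geometric sequence. Later work found sublinear growth in $K$ for noisy networks with very weak input [14], examined the dependence on the input scale [15], and bounded the memory function from below [16]. These later studies concern linear readouts. They leave open whether memory that such a readout misses is absent from the observed neurons or only hard to extract.

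In this paper, we answer this question for the network of Ref. [13], with infinitely many neurons and large $K$. The main idea is to compare the true input history with a second history drawn from the posterior distribution. The two histories separate at a random delay, which is determined by the accumulated local expansion rates. Newer inputs are recovered almost exactly, and older inputs contribute nothing to the capacity at leading order. In the ordered regime this delay is asymptotic to $K$. At the edge of chaos it is a random fraction of $K$ obeying an arcsine law, and no readout attains more than about $29\%$ of the ordered-regime capacity. To our knowledge, neither this limit nor the crossover around it has been obtained before.

## II. RESULTS

### A. Echo State Networks

The network of Ref. [13] is

$$x_i(t+1)=f(a_i(t)),\qquad a_i(t)=\sum_{j=1}^N w_{ij}x_j(t)+u_is(t),\tag{1}$$

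with $f(a)=\mathrm{erf}(\sqrt\pi a/2)$. The weights $w_{ij}\sim N(0,g^2/N)$, the fair signs $u_i=\pm1$, and the inputs $s(t)\sim N(0,s^2)$ are independent. Multiplying $x$, $a$, and $s$ by $\sqrt{\pi/2}$ changes neither $g$ nor any memory measure, and turns the activation function into $f(a)=\int_0^ae^{-x^2/2}dx$. We use these units.

Fix a readout time $t$ and start from $\boldsymbol x(t-T)=0$. Write $\omega_k=s(t-k)$, and let $\mu$ be the law of the history $\omega=(\omega_0,\dots,\omega_T)$. Given $\omega$, the recurrent field $\sum_jw_{ij}x_j(t-k)$ becomes a centered Gaussian variable as $N\to\infty$. Its variance $v_k\le\pi g^2/2$ satisfies

$$v_T=0,\qquad v_{k-1}=g^2U(v_k,\omega_k),\qquad U(v,a)=\mathbf E f(\sqrt vZ+a)^2,\tag{2}$$

where $Z\sim N(0,1)$. With $Y(v,a)=\mathbf Ef'(\sqrt vZ+a)^2=(1+2v)^{-1/2}e^{-a^2/(1+2v)}$, define

$$\chi_k=g^2Y(v_k,\omega_k),\qquad S_k=\frac12\sum_{j=1}^k\log\chi_j .\tag{3}$$

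The mean-field Lyapunov exponent $\lambda=\lambda(g)$ is the stationary mean of $\frac12\log\chi_k$. A common input makes $v_k$ fluctuate even at infinite $N$ [17]. Ref. [13] replaces it by a constant, whereas we keep the fluctuations.

We show in Appendix A that $\lambda$ is continuous, negative for $g\le1$, and positive for large $g$. The *edge of chaos* means any gain with $\lambda=0$. We also show that there is $\varsigma(g)>0$ such that, for gains $g_K\to g$ and any $T\ge6K$,

$$\frac{S_{\lfloor\xi K\rfloor}-\lambda(g_K)\xi K}{\varsigma(g)\sqrt K}\ \Rightarrow\ \beta(\xi),\qquad0\le\xi\le5,\tag{4}$$

where $\beta$ is standard Brownian motion.

Primes will refer to a second history $\omega'$, except on functions, where they denote derivatives. Let $\psi_j$ be the coefficients of $f(\sqrt{v_k}Z+\omega_k)/\sqrt{U(v_k,\omega_k)}$ in the orthonormal Hermite basis. Since $f$ is odd, the correlation $r_k$ of the two recurrent fields obeys

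$$r_{k-1}=R_k(r_k),\qquad R_k(r)=\sum_{j\ge0}\psi_j\psi_j'r^j.\tag{5}$$

Choose Hilbert space vectors with $\langle\phi(\omega),\phi(\omega')\rangle=\sqrt{v_0v_0'}\,r_0$, and put $d=\|\phi(\omega)-\phi(\omega')\|$. As functions of $\omega$, the potentials $u_ia_i(t)$, $i\le K$, converge in finite-dimensional distributions to

$$\Phi_i(\omega)=G_i(\phi(\omega))+\omega_0.\tag{6}$$

Here the $G_i$ are independent centered Gaussian processes whose covariance is the inner product.

This is the recurrent kernel limit of Ref. [18], and it follows from Theorem 5.4 of Yang [19]. For finitely many fixed histories, that theorem gives almost sure convergence of the empirical law of the signs and fields over neurons. In the limit, the fields are Gaussian and independent of the sign, with covariances given by Eqs. (2) and (5). Exchangeability then makes $K$ fixed neurons asymptotically independent.

### B. Memory Capacity under Optimal Readout

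The decoder knows $W=(w_{ij})$ and $\boldsymbol u$. It observes $y=(u_ia_i(t))_{i\le K}+\epsilon z$, where $z$ is an independent standard Gaussian vector. At $\epsilon=0$ this is equivalent to observing $x_1(t+1),\dots,x_K(t+1)$. The conditional mean is the best estimator in mean square, so we define

$$M_n^*=\limsup_{T\to\infty}\ \lim_{\epsilon\downarrow0}\ \lim_{N\to\infty}\frac{\mathbf E\big[\mathbf E[\omega_n\mid y,W,\boldsymbol u]^2\big]}{s^2},\qquad M^*_{\rm net}=\sum_{n\ge1}M_n^*.\tag{7}$$

The limit in $\epsilon$ exists by monotonicity, and the limit in $N$ is identified below. As in Ref. [13], we average over networks and omit the direct memory, which is $n=0$ in our indexing.

For real $\theta$, let

$$\tau_\theta=\mathop{\rm argmax}_{0\le\xi\le1}\ \Big\{-\int_0^\xi(1-x)\,\big(d\beta(x)+\theta\,dx\big)\Big\},\tag{8}$$

and set $\tau_{-\infty}=1$ and $\tau_{+\infty}=0$.

For $\theta=0$, the process in braces is a Brownian motion with clock $(1-(1-\xi)^3)/3$. Its maximizer is almost surely unique, and $(1-\tau_0)^3$ has Lévy's arcsine distribution. By the Cameron–Martin theorem, $\tau_\theta$ is also unique, atomless, and in $(0,1)$ for every finite $\theta$.

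**Theorem.** *Fix $s^2>0$ in the network (1). Let $K\to\infty$, with gains $g_K\to g\in(0,\infty)$ such that $\sqrt K\lambda(g_K)/\varsigma(g)\to\theta\in[-\infty,\infty]$. Then, for every $\xi>0$ with $\xi\ne1$,*

$$M^*_{\lfloor\xi K\rfloor}\to\mathbf P(\tau_\theta>\xi),\qquad\frac{M^*_{\rm net}}K\to\mathbf E\tau_\theta.\tag{9}$$

*The same holds if $\limsup$ is replaced by $\liminf$ in Eq. (7).*

The arcsine distribution has moment of order $1/3$ equal to $\Gamma(5/6)/(\sqrt\pi\,\Gamma(4/3))$. At a fixed gain, the theorem therefore gives

$$\lim_{K\to\infty}\frac{M^*_{\rm net}}K=\begin{cases}1,&\lambda<0,\\[2pt]1-\dfrac{\Gamma(5/6)}{\sqrt\pi\,\Gamma(4/3)}\approx0.287,&\lambda=0,\\[6pt]0,&\lambda>0.\end{cases}\tag{10}$$

At the edge of chaos, the memory function has the limit

$$M^*_{\lfloor\xi K\rfloor}\to\frac2\pi\arcsin\big((1-\xi)^{3/2}\big),\qquad0<\xi<1.\tag{11}$$

Passing to subsequences shows that, for gains in a compact subset of $(0,\infty)$, $M^*_{\rm net}/K\to1$ if and only if $\sqrt K\lambda\to-\infty$.

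The next two subsections prove the theorem. Let $\gamma_\epsilon$ be the density of $\epsilon z$, and draw $\omega'$ from the posterior distribution of $\omega$. The two histories are then conditionally i.i.d., a standard device in Bayesian inference [20]. In particular, the numerator in Eq. (7) is $\mathbf E[\omega_n\omega_n']$. In the limit model, $y=\Phi(\omega)+\epsilon z$ and the posterior is

$$\frac{\gamma_\epsilon(y-\Phi(\omega'))\,\mu(d\omega')}{p_\epsilon(y)},\qquad p_\epsilon(y)=\int\gamma_\epsilon(y-\Phi(\omega'))\,\mu(d\omega').$$

Given $\omega$, the posterior mass of a set is a ratio of two bounded random variables. Their mixed moments are integrals of bounded continuous functions of finitely many field values, so they converge as $N\to\infty$. The limiting denominator is positive. Hence the law of $(\omega,\omega')$ converges, and so does $\mathbf E[\omega_n\omega_n']$, because both marginals equal $\mu$. We work in the limit model from now on.

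### C. Recovered Inputs

All estimates are for large $K$. They are uniform in $T\ge6K$ and in $g$ on compact subsets of $(0,\infty)$. The positive constants $C,c$ and the factor $\Lambda=\exp((\log K)^C)$ may change from line to line. A quantity is *negligible* if it is $O(K^{-A})$ for every $A$. Until Eq. (25), the readout noise is

$$\epsilon=\epsilon_K:=\exp(-\lambda_-K-K^{2/3}),\qquad\lambda_-=\max(-\lambda,0).$$

Call $\omega$ *typical* if, for all $k\le5K$,

$$e^{-\log^2K}\le|\omega_k|\le\log K,\qquad|S_k-k\lambda|\le K^{0.6},\tag{12}$$

and any $\lceil\log^2K\rceil$ consecutive delays in this range include one with $|\omega_k|\ge1$. The other histories have negligible probability, by Gaussian estimates and Eq. (A4). Typical histories satisfy $v_k,\chi_k\ge1/\Lambda$ for $k<5K$.

The delay at which the two histories separate will be close to the first maximizer $\tau$ of

$$F_m=-\sum_{k=0}^{K-1}S_{\min(k,m)}=-\frac12\sum_{k=1}^m(K-k)\log\chi_k,\qquad0\le m<K.\tag{13}$$

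Write $F^*=F_\tau\ge0$. We have $S_\tau\le S_k$ for all $k\le\tau$, since otherwise the minimizer of $S$ on $[0,\tau]$ would give a larger value of $F$.

For an integer $L\ge-1$, let $m(L)$ be the first $k\ge0$ with $S_k<-L$, capped at $2K$. There is a fixed factor $\Lambda_1$, of the same form as $\Lambda$, such that the following implications hold for typical $\omega$ (Appendix C). For $L\ge0$,

$$d\le e^{-L}/\Lambda_1\quad\Longrightarrow\quad|\omega_k-\omega_k'|\le K^{-1}e^{-L-S_k}\le K^{-1}\quad\text{for }1\le k<m(L).\tag{14}$$

For $0\le m\le4K$,

$$|\omega_k-\omega_k'|\le\min(1,e^{S_m-S_k})/\Lambda_1\quad\text{for }1\le k\le m\quad\Longrightarrow\quad d\le\Lambda e^{S_m}.\tag{15}$$

First, we bound the weight of the histories at a given distance from $\omega$. The *level* of $\omega'$ is the largest integer $L\ge0$ with $d\le e^{-L}/\Lambda_1$, or $-1$ if there is none. Put $H(L)=\sum_{0\le k<m(L)}(L+S_k)$. At level $L$ we have $d>e^{-L-1}/\Lambda_1$, and $\omega'$ lies in the box (14). Thus, for $0\le J\le K/2$,

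$$\int_{\text{level }L}d^{-K-J}\,\mu(d\omega')\le\Lambda^Ke^{(K+J+2)L-H(L)}.\tag{16}$$

The extra factor $e^{2L}$ covers the missing constraint at delay $0$. It also makes the bound valid when $\mu$ is conditioned on one coordinate.

For a large constant $C_1$ and $L>C_1K$, we have $H(L)\ge1.8KL$. These levels contribute at most $e^{-K^2}$ in total, and $\{d=0\}$ is a null set. For the remaining levels, $e^{2L}$ can be absorbed into $\Lambda^K$. The definition of $m(L)$ gives

$$KL-H(L)\le\begin{cases}F_{m(L)},&m(L)<K,\\ F_{K-1}-\sum_{K\le k<m(L)}(L+S_k),&m(L)\ge K,\end{cases}\tag{17}$$

where each term of the last sum is nonnegative.

Second, we bound the denominator of the posterior. Let $q$ be the average of the probability densities $p_\eta$ over $\eta=e^j$, for integers $|j|\le K^2$. For typical $\omega$ and any $0\le\epsilon\le\epsilon_K$, we claim that

$$\mathbf P_{G,z}\big(q(y)<\Lambda^{-K}e^{F^*}\big)\le2e^{-K}.\tag{18}$$

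Let $Q$ be the box $|\omega_k-\omega_k'|\le e^{S_\tau-S_k}/\Lambda_1$, $0\le k\le\tau$. It has $\mu(Q)\ge\Lambda^{-K}e^{F^*+KS_\tau}$. By Eq. (15), one of the scales $\eta\le\Lambda e^{S_\tau}$ exceeds $d$, $|\omega_0-\omega_0'|$, and $\epsilon$ throughout $Q$. Each $\omega'\in Q$ therefore satisfies $|y-\Phi(\omega')|^2\le CK\eta^2$ except with probability $e^{-K}$. By Markov's inequality, half of the mass of $Q$ does so except with probability $2e^{-K}$. In that case $q(y)\ge e^{-CK}\eta^{-K}\mu(Q)$, which proves the claim.

Given $G$, the vector $y$ has density $p_\epsilon$, so $\mathbf P(p_\epsilon(y)<e^{-K}q(y))\le e^{-K}$. Also, $\mathbf E_{G,z}\gamma_\epsilon(y-\Phi(\omega'))\le d^{-K}$ for fixed histories. Consequently, for any measurable family of sets $\mathcal A(\omega)$,

$$\mathbf P\big(\omega\text{ typical},\ \omega'\in\mathcal A(\omega)\big)\le3e^{-K}+\Lambda^K\,\mathbf E\Big[\mathbf 1_{\rm typical}\,e^{-F^*}\int_{\mathcal A(\omega)}d^{-K}d\mu\Big].\tag{19}$$

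From now on, $L$ is the level of the posterior sample. Equations (16) and (19) show that, except with negligible probability,

$$KL-H(L)\ge F^*-K^{1.1}.\tag{20}$$

If $\lambda<0$, Eq. (12) gives $F_{K-1}-F_{K-1-j}\ge|\lambda|j^2/2-2jK^{0.6}$. By Eqs. (17) and (20), we then have, except with negligible probability,

$$m(L)\ge K-CK^{0.6}/|\lambda|.\tag{21}$$

Under the assumptions of the theorem, we also obtain

$$\tau/K\Rightarrow\tau_\theta,\qquad(m(L)-\tau)/K\to0\ \text{ in probability}.\tag{22}$$

Indeed, for finite $\theta$, Eq. (4) shows that $F_{\lfloor\xi K\rfloor}/(\varsigma K^{3/2})$ converges to the process in Eq. (8). For $\theta=\pm\infty$, division by $|\lambda|K^2$ gives the limit $\mp(\xi-\xi^2/2)$. Each limit has a unique maximizer. This proves the first assertion. With Eqs. (17) and (20), it also proves the second for $\min(m(L),K-1)$.

It remains to exclude $m(L)>(1+\delta)K$ for fixed $\delta>0$. In that event the sum subtracted in Eq. (17) is at least $\sum_{k\in I}(S_k-\min_IS)$, where $I=[K,(1+\delta)K]$. With the same normalization, this quantity has an almost surely positive limit. Equation (20) therefore excludes the event with probability tending to one, and Eq. (22) follows.

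Now let $n=\lfloor\xi K\rfloor$, where $0<\xi\le4$ and $\xi\neq1$. The law of $\tau_\theta$ has no atom at $\xi$. By Eqs. (14) and (22), the probability that $\tau>n$ and $|\omega_n-\omega_n'|>1/K$ tends to zero. Resampling $\omega_n$ changes the whole path $S$ by an amount with bounded moments, by Eq. (A3). Thus $\omega_n$ and $\tau/K$ are asymptotically independent, and

$$\mathbf E[\omega_n\omega_n';\,\tau>n]\to s^2\,\mathbf P(\tau_\theta>\xi).$$

### D. Lost Inputs

We next show that the event $\tau\le n$ contributes nothing. Let $\tilde\omega$ be $\omega$ with the sign of $\omega_n$ reversed. Since $U$ and $Y$ are even in the input, this preserves every $v_k$ and $S_k$, and hence $\tau$.

Put $\Delta=\phi(\omega)-\phi(\tilde\omega)$ and $\kappa=e^{-\sqrt K}$. We say that $\omega'$ is *blind* to the reversal if

$$\|\Delta\|\le\kappa\epsilon\qquad\text{or}\qquad|\langle\Delta,\phi(\omega')\rangle|\le\kappa^2\epsilon^2.$$

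For any set $\mathcal E$ of histories that is invariant under the reversal, we claim that

$$\big|\mathbf E[\omega_n\omega_n';\,\omega\in\mathcal E]\big|\le C\,\mathbf P(\omega\in\mathcal E,\ \omega'\text{ not blind})^{1/2}+\text{negligible}.\tag{23}$$

To prove this, fix $\omega$ and couple the experiment $(\omega,G,z)$ with $(\tilde\omega,\tilde G,z)$. If $\|\Delta\|\le\kappa\epsilon$, take $\tilde G=G$. Otherwise, let $\tilde G$ be $G$ composed with the reflection in $\Delta^\perp$. This reflection preserves the law of $G$. It exchanges $\phi(\omega)$ and $\phi(\tilde\omega)$, because their norms are equal.

The two posterior weights are $e^{-|z'|^2/2}$ and $e^{-|\tilde z'|^2/2}$, where $z'=(y-\Phi(\omega'))/\epsilon$ and $\tilde z'$ is its counterpart in the second experiment. They coincide if $\Delta=0$. Otherwise, for blind $\omega'$, either choice of $\tilde G$ gives

$$|z'-\tilde z'|\le2\kappa\,|G(\Delta/\|\Delta\|)|,$$

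and the right side is at most $2\kappa K$ except with negligible probability. The weights then agree within a factor $1+O(\kappa K^2)$ on the blind histories with $\min(|z'|,|\tilde z'|)\le K$. The total variation distance between the posteriors is therefore at most $O(\kappa K^2)$ plus their masses outside this set.

After averaging over $\omega$, the residual of a posterior sample has the law of $z$, so its norm exceeds $K$ with negligible probability. Hence the laws of $(\omega,\omega')$ and $(\tilde\omega,\omega')$, restricted to $\mathcal E$, differ in total variation by at most $2\mathbf P(\omega\in\mathcal E,\ \omega'\text{ not blind})$ plus a negligible term. The product of the two $n$th coordinates has opposite integrals under these laws, and bounded second moments. The Cauchy–Schwarz inequality gives Eq. (23).

For fixed $\delta\in(0,1)$ and $\delta K\le n\le4K$, we find (Appendix D) that

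$$\mathbf P\big(m(L)\le n-\delta K,\ \omega'\text{ not blind}\big)\ \text{ is negligible}.\tag{24}$$

Take $n=\lfloor\xi K\rfloor$ as above and $\mathcal E=\{\tau\le n\}$. By Eqs. (22) and (24), the probability in Eq. (23) has upper limit at most $\mathbf P(|\tau_\theta-\xi|\le2\delta)$. Letting $\delta\to0$ gives $\mathbf E[\omega_n\omega_n';\tau\le n]\to0$.

Finally, precision beyond $\epsilon_K$ does not help. Let $M_n(\epsilon)=\mathbf E[\omega_n\omega_n']/s^2$ at noise $\epsilon$. For $1\le n\le4K$, we have (Appendix E) that

$$\sup_{0<\epsilon\le\epsilon_K}|M_n(\epsilon)-M_n(\epsilon_K)|\ \text{ is negligible}.\tag{25}$$

This proves the first limit in Eq. (9) for $\xi\le4$, uniformly in $T\ge6K$.

For $3K\le n\le4K$, we always have $m(L)\le2K\le n-K/2$. Equations (23)–(25), with $\mathcal E$ the whole space, show that $M_n^*$ is then negligible, uniformly for $g$ in a compact set. Adding readout neurons cannot decrease $M_n^*$. For any $n\ge3K$, we may thus apply this bound with $\lfloor n/3\rfloor$ readout neurons to get $M_n^*\le Cn^{-2}$.

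This covers $\xi>4$ and controls the tail of the sum. Bounded convergence gives $M^*_{\rm net}/K\to\int_0^3\mathbf P(\tau_\theta>\xi)\,d\xi=\mathbf E\tau_\theta$, and the theorem is proved. ∎

### E. Mutual Information

Let $I_n$ be the mutual information between $(x_1(t+1),\dots,x_K(t+1))$ and $s(t-n)$, averaged over networks. For a fixed gain with $\lambda<0$, all $T\ge6K$, and $1\le n\le K$, we have

$$\liminf_{N\to\infty}I_n\ge|\lambda|(K-n)-CK^{0.6}.\tag{26}$$

The bound is trivial unless $n$ is below the right side of Eq. (21). In that case, use $L\ge-S_{m(L)-1}$ with Eqs. (12), (14), and (21). Except with negligible probability, we get

$$|\omega_n-\omega_n'|<\eta:=\exp(-|\lambda|(K-n)+CK^{0.6}).$$

This passes to the lower limit in $N$, since the law of the pair converges. For independent coordinates, the same event has probability at most $C\eta$. Data processing gives $I_n\ge I(\omega_n;\omega_n')\ge(1-K^{-2})\log(1/(C\eta))-\log2$ for large $N$, which proves Eq. (26).

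The $K$-neuron version of the measure $I_{\rm ot}$ of Ref. [13] is thus at least $(|\lambda|/2-o(1))K^2$ in the ordered regime, although the memory capacity is only of order $K$.

## III. DISCUSSION

The theorem shows how far a better readout can improve the results of Ref. [13] for large $K$. A memory function equal to $K$ times a geometric sequence vanishes beyond delays of order $\log K$. In the ordered regime, the observed neurons in fact retain the input up to delay $(1-o(1))K$, and no decoder reaches a larger multiple of $K$. In the chaotic regime, the sparse-readout formula assigns a positive capacity to each readout neuron. Equation (10) shows that this proportionality cannot persist as $K$ grows, for any readout.

Our result also gives the advice to stay before the edge of chaos a basis that does not depend on the decoder. For convergent gains, full capacity requires $-\lambda\gg K^{-1/2}$, and this condition suffices. The loss at the edge comes from fluctuations of $\chi_k$, which a stationary mean-field variance does not describe. The common input produces long expanding periods even when $\lambda=0$, and these hide earlier inputs from the readout.

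Several restrictions should be kept in mind. The limit $N\to\infty$ is taken first, so we make no claim for $K$ comparable to $N$. The decoder knows the weights, and we do not give an efficient algorithm for it. The precision $\epsilon_K$ that we prove sufficient is exponentially fine in the ordered regime. Our constants depend on $s$, and we expect slow convergence to Eq. (11) for weak inputs. The theorem does not locate the single-neuron peak found in Ref. [13].

In the chaotic regime we have proved only $M^*_{\rm net}=o(K)$. The arguments of Ref. [12] suggest logarithmic growth. Another open question is the extension to other sigmoid functions, since the explicit form of $f$ is used in Appendices A and B.

## Appendix A: Derivation of Eq. (4)

Put $b=a/\sqrt{1+v}$. With $f$ and $f'$ evaluated at $\sqrt vZ+a$, Gaussian integration gives

$$\mathbf Ef=f(b),\qquad a\,\mathbf E[ff']=bf'(b)f\big(b/\sqrt{1+2v}\big)\ge0.$$

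Thus $U$ increases with $|a|$. Bessel's inequality gives $U\ge f(b)^2$ and $U\ge U(v,0)\ge v/(1+v)$. In particular, $v_{k-1}\ge c\min(1,\omega_k^2)$.

Since $\partial_vU=\mathbf E[f'^2+ff'']$ and $f''(x)=-xf'(x)$, integration by parts yields

$$(1+v)\,\partial_vU=Y-bf'(b)f\big(b/\sqrt{1+2v}\big).\tag{A1}$$

The right side is a difference of nonnegative terms. The second is at most $|b|f'(b)\sqrt U$, which is at most $U$ because $|b|f'(b)\le|f(b)|$. For $v\le\pi g^2/2$, it follows that

$$\Big|\frac{\partial\log U}{\partial\log v}\Big|\le\max\Big(Y,\frac v{1+v}\Big)\le e^{-c\min(1,a^2)},\qquad\Big|\frac{\partial\sqrt U}{\partial\sqrt v}\Big|\le\sqrt Y.\tag{A2}$$

For the last inequality, the first term of Eq. (A1) contributes at most $Y\le\sqrt Y$. With $\zeta=|b|\sqrt{v/(1+2v)}$, the second contributes at most

$$\frac{\sqrt v\,|b|f'(b)}{1+v}=\sqrt Y\,\zeta e^{-\zeta^2/2}\frac{(1+2v)^{3/4}}{1+v}\le\frac32e^{-1/2}\sqrt Y<\sqrt Y.$$

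Run Eq. (2) from two arbitrary values of $v_m$ in $[0,\pi g^2/2]$, with the same inputs at delays up to $m$. After one step, the logarithms of the variances differ by at most $C(1+|\log|\omega_m||)$. Equation (A2) then contracts this difference by independent factors. Since $|\partial\log Y/\partial\log v|\le C(1+a^2)$, we obtain, for every $p\ge2$,

$$\big\|\sup|\log\chi_k-\log\chi_k'|\big\|_p\le C_pe^{-c_p(m-k)},\qquad k\le m,\tag{A3}$$

where the supremum is over the two starting values.

Hence $\frac12\log\chi_k$ has a stationary version $X_k$, a function of $\omega_k,\omega_{k+1},\dots$. Its partial sums differ from $S_k$ by an amount with bounded moments, uniformly in $k$. Moreover, $X_0$ is continuous in $g$ in every $L^p$, because it is a locally uniform limit of finite-horizon versions. So $\lambda$ is continuous. The bounds $\chi_k<g^2$ and $\lambda\ge\log g-\frac14\log(1+\pi g^2)-s^2/2$ give the stated signs.

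We use the standard martingale decomposition [21]. Write $X_k-\lambda=\sum_{l\ge0}\pi_{k,l}$, where

$$\pi_{k,l}=\mathbf E[X_k\mid\omega_j,\ j\ge k+l]-\mathbf E[X_k\mid\omega_j,\ j>k+l].$$

For each $l$ these are reversed martingale differences in $k$. The inequalities of Doob and Burkholder, with Eq. (A3), give

$$\Big\|\max_{k\le n}\Big|\sum_{j=1}^k(X_j-\lambda)\Big|\Big\|_p\le C_p\sqrt n\sum_l\|\pi_{0,l}\|_p\le C_p'\sqrt n.\tag{A4}$$

Theorem 21.1 of Ref. [22] applies to a square-integrable stationary function of an i.i.d. sequence whose $L^2$ errors of approximation by the nearest $l$ coordinates are summable in $l$. It states that $\varsigma^2=\lim\mathrm{Var}(\sum_{j\le n}X_j)/n$ exists, and that the invariance principle holds if $\varsigma>0$. Equation (A3) verifies the summability.

To check positivity, move $\omega_j$ from $[1,2]$ to $[A,A+1]$. This lowers $X_j$ by at least $c(A^2-4)$. It changes the expected sum of the other terms by at most a constant independent of $A$. Taking $A$ large gives $\mathrm{Var}\,\mathbf E[\sum_{k\le n}X_k\mid\omega_j]\ge c$ for $1\le j\le n$. These conditional expectations are orthogonal after centering, so $\varsigma^2\ge c$.

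This proves Eq. (4) at a fixed gain. For $g_K\to g$, apply the first inequality of Eq. (A4) to the centered differences $X_j(g_K)-X_j(g)$. The sum over $l$ tends to zero by dominated convergence, which proves the general case.

## Appendix B: The Correlation Map

We establish three properties of $R_k$. Each holds for an arbitrary argument $r\in[-1,1]$. The connection between such maps and branching processes appears in Ref. [23].

First, let $P(x)=\sum_j\psi_j^2x^j$. This is a probability generating function with $P'(1)=v_k\chi_k/v_{k-1}$ and $P''(1)\le g^2v_k^2/v_{k-1}$. The Cauchy–Schwarz inequality gives $R_k(r)^2\le P(r^2)$. We also have Agresti's bound [24],

$$\frac1{1-P(x)}\le\frac1{P'(1)(1-x)}+\frac{P''(1)}{P'(1)^2}.$$

It is the inequality $\mathbf P(X>0)\ge(\mathbf EX)^2/\mathbf EX^2$ for a population with generating function $P$, thinned with retention probability $1-x$.

For $B_k=v_k(1-r_k^2)$, we obtain $1/B_{k-1}\le1/(\chi_kB_k)+g^2/\chi_k^2$, with the convention $1/0=\infty$. Along any orbit of the maps $R_j$, iteration gives

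$$\frac{e^{-2S_i}}{B_i}\le\frac{e^{-2S_k}}{B_k}+g^2\sum_{i<j\le k}\frac{e^{-2S_j}}{\chi_j},\qquad i\le k.\tag{B1}$$

Second, let $\omega$ be typical, $1\le k\le4K$, and $\bar r=R_k(r)$. For a fixed factor $\Lambda_0$ of the same form as $\Lambda$,

$$1-\bar r^2\le1/\Lambda_0\quad\Longrightarrow\quad r\bar r>0\ \text{ and }\ |\omega_k-\mathrm{sgn}(\bar r)\,\omega_k'|\le\Lambda_0\sqrt{1-\bar r^2}.\tag{B2}$$

Reversing the signs of both $r$ and $\omega_k'$ reverses that of $\bar r$, so we may assume $\bar r>0$. With $\rho=\sqrt{v_k/(1+v_k)}$ and $b=\omega_k\sqrt{1-\rho^2}$, the coefficients are $\psi_j=\rho^jf^{(j)}(b)/\sqrt{j!\,U}$. Hence $\rho,\psi_1\ge1/\Lambda$, $\psi_1'\ge0$, and

$$\sqrt2\,\psi_2/\psi_1=-\rho b,\qquad\sqrt6\,\psi_3/\psi_1=\rho^2(b^2-1).\tag{B3}$$

Now use the identity

$$2(1-\bar r)=\sum_j(\psi_j'-r^j\psi_j)^2+\sum_j\psi_j^2(1-r^{2j}).$$

The term $j=1$ of the second sum gives $1-r^2\le\Lambda(1-\bar r^2)$. The term $j=1$ of the first sum then forces $r>0$, if $\Lambda_0$ is large. Consequently $|\psi_j-\psi_j'|\le\Lambda\sqrt{1-\bar r^2}$ for $j\le3$.

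Equation (B3) determines $\rho^2$, then $b$, and then $\omega_k$ from $\psi_1,\psi_2,\psi_3$. These operations are $\Lambda$-Lipschitz in a neighborhood of radius $1/\Lambda$, since $\rho,\psi_1\ge1/\Lambda$ and $1-\rho^2\ge c$. This proves Eq. (B2).

Third, let $\nu_k=\sum_{j\ge2}\psi_j^2$. Then

$$|R_k'(r)|\,(1-|r|)\le\Big[1-\tfrac12\nu_k(1-|r|)^2\Big]\big(1-|R_k(r)|\big).\tag{B4}$$

To see this, put $A_j=|\psi_j\psi_j'|$ and $x=|r|$. We have $\sum_jA_j\le1$ and $A_0+A_1\le\sqrt{1-\nu_k}$. For $j\ge2$, we also have $x^j+jx^{j-1}(1-x)\le1-(1-x)^2$. Therefore

$$|R_k(r)|+(1-x)|R_k'(r)|\le1-(1-A_0-A_1)(1-x)^2\le1-\tfrac12\nu_k(1-x)^2,$$

which implies Eq. (B4). In particular, when $\nu_k>0$, the map $R_k$ sends $(-1,1)$ into itself and does not expand the metric $|dr|/(1-|r|)$.

## Appendix C: Derivation of Eqs. (14) and (15)

In this appendix the factors $\Lambda$ do not depend on $\Lambda_1$, which is chosen large compared with them.

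Suppose $d\le\eta:=e^{-L}/\Lambda_1$. Then $B_0\le d^2\le\eta^2$, and $r_0>0$ because $d^2<v_0$. Apply Eq. (B1) with $i=0$ and $k<m(L)$. Its last term is at most $\Lambda e^{2L}\le1/(2\eta^2)$, so

$$B_k\le2\eta^2e^{-2S_k}\le2/\Lambda_1^2.$$

Applying Eq. (B2) successively for $k=1,2,\dots,m(L)-1$ gives $r_k>0$ and $|\omega_k-\omega_k'|\le\Lambda\eta e^{-S_{k-1}}$. Since $e^{-S_{k-1}}\le ge^{-S_k}$, Eq. (14) follows.

For Eq. (15), join $(\sqrt{v_m},\omega_1,\dots,\omega_m)$ to its primed counterpart by a line segment, and run Eq. (2) from each point. Each input moves by at most $1/\Lambda_1$. Along the segment, we therefore have $v_{k-1}\ge1/\Lambda$ and $|\partial\log v_{k-1}/\partial\omega_k|\le\Lambda$ for $1\le k\le m$.

Let $\alpha_k$ be the absolute change in $\log v_k$ from the start of the segment to any point on it. Then $\alpha_{m-1}\le\log\Lambda$, and Eq. (A2) gives

$$\alpha_{k-1}\le e^{-c\min(1,\omega_k^2)}\alpha_k+K^{-2}.$$

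An input with $|\omega_k|\ge1$ occurs in every $\lceil\log^2K\rceil$ delays. So $\sum_{k<m}\alpha_k$ is bounded by a power of $\log K$. It follows that every $S_k$ with $k\le m$ changes by at most $\log\Lambda$ along the segment.

By Eq. (A2), $|\partial\sqrt{v_{k-1}}/\partial\sqrt{v_k}|\le\sqrt{\chi_k}$. We also have $|\partial\sqrt{v_{k-1}}/\partial\omega_k|\le g$. Integrating the chain rule along the segment gives

$$|\sqrt{v_k}-\sqrt{v_k'}|\le\Lambda e^{-S_k}\Big(e^{S_m}+\sum_{k<j\le m}e^{S_j}|\omega_j-\omega_j'|\Big)\le\Lambda e^{S_m-S_k}.$$

Finally, $D_k=v_k+v_k'-2\sqrt{v_kv_k'}\,r_k$ satisfies

$$D_{k-1}\le g^2\Big[(\sqrt{v_k}-\sqrt{v_k'})^2+(\omega_k-\omega_k')^2\Big]+\sqrt{\chi_k\chi_k'}\,D_k.$$

The first term bounds the value of $D_{k-1}$ at $r_k=1$, because $f$ is $1$-Lipschitz. The second follows from $R_k(1)-R_k(r)\le(1-r)\sum_jj|\psi_j\psi_j'|$, the Cauchy–Schwarz inequality, and the formula for $P'(1)$. Iterating from $D_m\le C$ gives $d^2=D_0\le\Lambda e^{2S_m}$.

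## Appendix D: Derivation of Eq. (24)

Suppose first that $\lambda\le-K^{-1/4}$. By Eq. (21), the event $m(L)\le n-\delta K$ has negligible probability unless $n\ge(1+\delta/2)K$. For such $n$ and typical $\omega$, apply Eq. (15) to $\omega$ and $\tilde\omega$ with $m=n-1$. It gives

$$\|\Delta\|\le\Lambda e^{S_{n-1}}\le\epsilon\,e^{-\delta K^{3/4}/3}\le\kappa\epsilon.$$

Every $\omega'$ is then blind.

Now suppose that $\lambda>-K^{-1/4}$, so that $\epsilon\ge e^{-2K^{3/4}}$. Let $\ell=\lceil(\log K)^{C_2}\rceil$, with $C_2$ so large that $\sqrt\ell/\log\Lambda\to\infty$ for all factors $\Lambda$ used below. These factors do not depend on $\ell$. Divide the delays in $(n-\delta K,n)$ into blocks $\{a+1,\dots,a+2\ell\}$, discarding a remainder.

Call a block *rising* if

$$S_k\ge S_{a+1}+\sqrt\ell\qquad\text{for }a+\ell\le k\le a+2\ell,$$

and all its inputs satisfy $\ell^{-2}\le|\omega_k|\le3s\sqrt{\log\ell}$. Given all older inputs, each block is rising with probability at least $c$. This follows from Eq. (4) on the scale $\ell$, Eq. (A3), and $\lambda\sqrt\ell\ge-o(1)$. The bound is uniform in $g$ by compactness. Comparison with a binomial variable shows that there are at least $cK/\ell$ rising blocks, except with negligible probability.

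Call a rising block *matched* if $\big||\omega_k|-|\omega_k'|\big|\le e^{-\sqrt\ell/2}$ for all $a+\ell<k\le a+2\ell$. When $m(L)\le n-\delta K$, these constraints involve different coordinates from the box (14). Requiring at least half of the rising blocks to be matched thus multiplies the bound (16) by at most

$$2^K\big(Ce^{-\sqrt\ell/2}\big)^{cK/2}.$$

By Eqs. (17) and (19), this event has negligible probability. It remains to show that $\omega'$ is blind whenever $\omega$ is typical and at least $cK/\ell$ rising blocks are unmatched.

Consider an orbit of the maps $R_k$ started from any value $r_{n-1}\in[-1,1]$. In an unmatched rising block, choose a delay $k$ that violates the matching condition. Equation (B2) gives $B_{k-1}\ge e^{-\sqrt\ell}/\Lambda$. Let $i$ minimize $S$ on the block. Then $i<a+\ell\le k-1$ and $S_{k-1}-S_i\ge\sqrt\ell$. Since $\chi_j\ge\ell^{-C}$ on the block, Eq. (B1) yields

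$$1/B_i\le\Lambda e^{-\sqrt\ell}+\ell^C.$$

Thus $1-|r_i|\ge\ell^{-C}$, whatever the starting value. Also $v_i\ge c\ell^{-4}$, so Eq. (B3) gives $\nu_i\ge\psi_2^2+\psi_3^2\ge c\rho^4\psi_1^2\ge\ell^{-C}$.

Follow the image of the whole interval $[-1,1]$ from delay $n-1$ to delay $0$, measuring length in the metric $|dr|/(1-|r|)$. At the oldest of these delays $i$, its length is at most $C\log\ell$. By Eq. (B4), each such $i$ shrinks the length by a factor $1-\ell^{-C}$, and no step increases it. The final length, and hence the Euclidean length, is at most $e^{-K^{0.9}}$.

The pairs $(\omega,\omega')$ and $(\tilde\omega,\omega')$ have the same maps $R_k$ for $k<n$. Both values of $r_0$ therefore lie in this final interval, and

$$|\langle\Delta,\phi(\omega')\rangle|\le Ce^{-K^{0.9}}\le\kappa^2\epsilon^2.$$

## Appendix E: Derivation of Eq. (25)

We show that, for $\epsilon\le\epsilon_K$, the laws of $(G,\omega_n,\Phi(\omega))$ and $(G,\omega_n,\Phi(\omega)+\epsilon z)$ have negligible total variation distance. This suffices. If two such laws are at distance $\alpha$, clip an optimal estimator for one at $\pm\alpha^{-1/6}$ and use it for the other. Since $\omega_n$ is Gaussian, this shows that the optimal mean squared errors differ by at most $C\alpha^{1/6}$.

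We use a Fourier energy estimate of the kind employed for smoothness of projections [25]. Condition on $\omega_n$. For each integer $0\le j\le CK^2$, restrict the conditional law of $\omega$ to typical histories with $\lfloor F^*\rfloor=j$, without normalizing. Let $h_j$ be the image of this measure under $\Phi$.

Put $J=\lceil K^{0.6}\rceil$ and $L_*=\lambda_-(K+J)+K^{0.6}$, so that $S_k\ge-L_*$ for $k<K+J$. For every level $L$,

$$(K+J)L-H(L)\le F^*+JL_*.$$

For $L\le L_*$ this follows from Eq. (17). For $L>L_*$ we have $m(L)\ge K+J$, so the left side is at most $-\sum_{k<K+J}S_k\le F_{K-1}+JL_*$.

The mean of $|\hat h_j(\zeta)|^2$ over $G$ is at most the integral of $e^{-|\zeta|^2d^2/2}$ over pairs of histories from the restricted measure. The conditional version of Eq. (16) therefore gives

$$\mathbf E_G\int_{\mathbb R^K}|\zeta|^J|\hat h_j(\zeta)|^2d\zeta\le\Lambda^Ke^{j+JL_*}.\tag{E1}$$

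In particular, $h_j$ almost surely has a square-integrable density.

Fix a Schwartz function $\vartheta$ on the line with $\hat\vartheta=1$ on $[-1,1]$, and put $\Omega=\exp(L_*+K^{0.6})$. For a shift $w\ne0$, convolve $h_j$ in the direction of $w$ with $\Omega\vartheta(\Omega\,\cdot)$. Call the result $h^{\rm lo}$, and set $h^{\rm hi}=h_j-h^{\rm lo}$. Then

$$\|h^{\rm lo}-h^{\rm lo}(\cdot-w)\|_1\le C\Omega|w|,\qquad\|h^{\rm hi}\|_2^2\le C\Omega^{-J}\int|\zeta|^J|\hat h_j|^2d\zeta.$$

Let $V_j=\{q\ge\Lambda^{-K}e^j\}$, with $\Lambda$ as in Eq. (18). Since $q$ is a probability density, $V_j$ has volume $|V_j|\le\Lambda^Ke^{-j}$. Integrating the positive part of $h_j-h_j(\cdot-w)$ separately over $V_j$ and its complement gives

$$\tfrac12\|h_j-h_j(\cdot-w)\|_1\le h_j(V_j^c)+C\Omega|w|+2|V_j|^{1/2}\|h^{\rm hi}\|_2.$$

Take $w=\epsilon z$, average over $z$, $G$, and $\omega_n$, and sum over $j$. The first terms total at most $2e^{-K}$, by Eq. (18) with $\epsilon=0$. The second terms total at most $CK^{5/2}\Omega\epsilon_K\le e^{-K^{2/3}/2}$. By Eq. (E1), the third terms total at most $\Lambda^Ke^{-K^{1.2}/2}$. Adding the negligible probability of atypical histories completes the derivation.
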